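# The number of feedbacks needed for exact analog computing in generic sigmoidal circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass, Joshi and Sontag showed that one memoryless feedback enables certain circuits of $N$ neurons to simulate every differential equation of order $N$ with an additive input. We determine how much of this power is present in generic circuits of tanh or logistic neurons. For almost all weights, a circuit with $k$ additive feedbacks and $N\ge 2k$ neurons can exactly simulate every such equation of order at most $2k$ on bounded signals. It cannot exactly simulate any equation of higher order, however large $N$ is. The lower bound holds for all locally Lipschitz feedbacks and arbitrary readouts, even from a single initial state, for small inputs and for a short time. If the feedback enters inside the activation function, the threshold is $k$. We also find the exact thresholds for systems of equations. The proof converts a simulation into linear relations among the responses of the neurons, and bounds the number of these relations by the Ax–Schanuel theorem.

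## 1 Introduction

Feedback can turn a circuit with fading memory into a universal analog computer. According to [1, Theorem 2.1] (see also [2]), there are fixed circuits of $N$ neurons that reproduce the response of any equation $z^{(N)}=G(z,\dots,z^{(N-1)})+u$ to any input $u$, once a single memoryless feedback and a memoryless readout have been chosen. A system of $m$ equations takes $m$ feedbacks. But the example given in [1] has no recurrent connections, whereas the circuits of interest there have randomly drawn ones. It is natural to hope that the theorem extends to generic weights, perhaps at the price of more neurons or a few more feedbacks.

We show that it does not. For exact simulation by generic sigmoidal circuits, additional neurons are of no use, and the number of feedbacks must grow in proportion to the order of the equation. We determine this number exactly.

The universality theorem rests on feedback linearization, which is known to be non-generic among smooth control systems, even if topological changes of coordinates are allowed [3, 4]. Those results concern the linearization of the whole system. They leave open whether a huge circuit can simulate a third-order equation in a few of its degrees of freedom. Marino [5] determined the largest subsystem that can be linearized by smooth invertible feedback on an open set. Here the feedback need not be invertible, since $k$ channels may serve one external input. Such nonregular feedback is more powerful [6]. It may also be non-smooth, and it may confine the circuit to a thin subset of its state space. Furthermore, circuits form a finite-dimensional family, to which genericity statements about all smooth systems need not apply.

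The closest earlier idea is the ruled manifold criterion of Sluis [7] and Rouchon [8]: the velocity sets of a dynamically linearizable system must contain straight lines. We derive a related condition for simulation, in which lines are replaced by sets that lie in affine subspaces of prescribed codimension. We then decide this condition for sigmoidal circuits with a transcendence theorem of Ax [9]. Independence properties of tanh have long been used in the control theory of neural networks (e.g. [10]), and Ax's theorem is a standard tool for excluding intersections of excess dimension (e.g. [11]). To our knowledge the resulting thresholds are new, also for smooth feedback.

## 2 Computational Theory

We consider circuits of $N$ neurons with $k\le N$ feedback channels $v=(v_1,\dots,v_k)$. The feedback is either additive, as in equation (3) of [1],
$$x'=-\Lambda x+\sigma(Ax+\theta)+Bv, \tag{1}$$
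or it enters inside the activation function,
$$x'=-\Lambda x+\sigma(Ax+\theta+Bv). \tag{2}$$
Here $\Lambda$ is a positive diagonal matrix, $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N\times k}$ and $\theta\in\mathbb R^N$. The function $\sigma$ acts componentwise and is either $\tanh$ or the logistic function.

The system to be simulated consists of $m\ge1$ equations
$$z_i^{(n_i)}=G_i(Z)+u_i,\qquad i=1,\dots,m. \tag{3}$$
The $G_i$ are smooth, $n_i\ge1$, and $Z$ lists all $z_i^{(j)}$ with $0\le j<n_i$. We write $z=(z_1,\dots,z_m)$ and
$$n=\sum_i n_i,\qquad \nu=\sum_i\max(n_i,2).$$
The circuit is closed by a feedback $v=K(x,u)$ and observed through a readout $h(x)$. We prove lower bounds for a weak notion of simulation and upper bounds for a strong one.

A circuit **weakly simulates** (3) if there are $\tau,\delta>0$, initial states $x^0$ and $Z^0$, a locally Lipschitz $K$ and an arbitrary function $h$ with the following property. For every piecewise constant input with values in $I=[-\delta,\delta]^m$, both solutions exist on $[0,\tau]$ and satisfy $h(x(t))=z(t)$.

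A circuit **strongly simulates** (3) if for every $R>0$ there are smooth $K$ and $h$, and an assignment $Z^0\mapsto x^0$ of initial states, with the following property. For every $Z^0$ and every piecewise continuous input, $h(x(t))=z(t)$ holds for as long as $|Z|$ and $|u|$ remain at most $R$. There is no limit on the duration. Strong simulation implies weak simulation.

We call a real matrix with $k$ columns and at least $k$ rows **nonresonant** if its $k\times k$ minors are linearly independent over $\mathbb Q$. These minors are linearly independent polynomials in the entries. Hence almost every matrix is nonresonant.

**Theorem 2.1** *Let the system (3) be arbitrary.*

*(a) If $AB$ is nonresonant and the circuit (1) weakly simulates (3), then $\nu\le 2k$.*

*(b) If $B$ is nonresonant and the circuit (2) weakly simulates (3), then $n\le k$.*

*More generally, if the matrix in question becomes nonresonant after deletion of $r$ rows, then $\nu\le2k+r$ and $n\le k+r$, respectively.*

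Part (a) applies to every invertible $A$, however weak or sparse, for almost every $B$. Part (b) places no condition on $A$. As an example, let $p_i$ be the $i$th prime, let the $\lambda_i>0$ be distinct, and consider
$$x_i'=-\lambda_ix_i+\tanh(\varepsilon x_i)+\sqrt{p_i}\,v,\qquad i=1,\dots,N .$$
For $\varepsilon=0$ this is a universal circuit from [1], which simulates all equations of order $N$. For every $\varepsilon\neq0$ it cannot even weakly simulate $z'''=u$.

Theorem 2.1 allows all locally Lipschitz feedbacks, including those computed by feedforward networks of rectified linear units. This generality also yields a statement about approximate simulation with bounded gain.

**Corollary 2.2** *Suppose that a circuit satisfies a nonresonance hypothesis of Theorem 2.1 and that (3) violates the corresponding bound. Fix $Z^0,\tau,\delta$ such that the solutions of (3) with inputs in $I$ exist on $[0,\tau]$. For every $L$ there is an $\varepsilon>0$ with the following property. If $K$ and $h$ are $L$-Lipschitz and $|x^0|,|K(0,0)|,|h(0)|\le L$, then some piecewise constant input with values in $I$ gives $\max_{t\le\tau}|h(x(t))-z(t)|\ge\varepsilon$.*

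The idea behind Theorem 2.1(a) is easiest to state for one equation. The input moves the circuit state along a curve inside a translate of the $k$-dimensional space $\operatorname{Im}B$. Simulation of an equation of order $n$ forces $n-k-1$ linear relations among the responses of the neurons along this curve. A curve in a $k$-dimensional space can be made to satisfy $k-1$ relations. Ax's theorem shows that it cannot satisfy more, so $n-k-1\le k-1$.

## 3 Application to Generic Circuits of Sigmoidal Neurons

For generic weights the bounds of Theorem 2.1 are attained, and the two notions of simulation coincide.

**Theorem 3.1** *Fix $N\ge2k$, $\Lambda$ and $\theta$. For all $(A,B)$ outside a set of Lebesgue measure zero, the following holds for every system (3).*

*(a) The circuit (1) strongly simulates (3) if $\nu\le2k$. Otherwise it does not even weakly simulate (3).*

*(b) The circuit (2) strongly simulates (3) if $n\le k$. Otherwise it does not even weakly simulate (3).*

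Thus $m$ equations of a common order $n_1\ge2$, for which the circuits of [1] use $m$ feedbacks, require exactly $\lceil mn_1/2\rceil$ feedbacks in a sufficiently large generic circuit (1). A generic circuit (2) requires one feedback for each state variable of the simulated system.

Neither number depends on the functions $G_i$. A chain of integrators is as hard to simulate as any nonlinear equation of the same order. Fading memory does not help either. The circuits with $\|A\|<\min_i\Lambda_{ii}$ are contractive and form an open set, so the theorem applies to almost all of them.

## 4 Proofs

### 4.1 Linear relations among neuron responses

We use three classical results.

* *Ax's theorem* ([9]; see also [11, Theorem 1.1]). If $y_1,\dots,y_j$, with $j\ge1$, are germs of analytic functions of one variable whose derivatives are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_j,e^{y_1},\dots,e^{y_j})$ has transcendence degree at least $j+1$ over $\mathbb C$.
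* *Curve selection* [12]. A real analytic set with a non-isolated point contains a nonconstant analytic arc.
* *Hurewicz's theorem* [13, Theorem VI 7]. If a continuous map from an $m$-dimensional closed cube to $\mathbb R^j$ has finite fibers, then $m\le j$.

**Lemma 4.1** *Let $M\in\mathbb R^{N\times k}$ become nonresonant after deletion of $r$ rows, and let $c\in\mathbb R^N$. Let $w$ be a continuous injective map from a closed cube of dimension $m\ge1$ to $\mathbb R^k$. Let $\mathcal P$ be the space of row vectors $p$ for which $p\,\sigma(Mw(s)+c)$ is an affine function of $w(s)$. Then $\dim\mathcal P\le k-m+r$.*

*Proof.* Requiring $p$ to vanish in the deleted coordinates lowers the dimension by at most $r$. So we may assume $r=0$.

We first show that for every $k\times N$ matrix $P$ of rank $k$, and all $L\in\mathbb R^{k\times k}$ and $b\in\mathbb R^k$, the solutions $w\in\mathbb R^k$ of
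$$P\sigma(Mw+c)=Lw+b \tag{4}$$
are isolated. Otherwise (4) holds along a nonconstant analytic arc $w(t)$. Put $y(t)=Mw(t)+c$. Let $j$ be the dimension of the space of rational row vectors $q$ with $qy'\equiv0$.

By nonresonance and the Cauchy–Binet formula, $QM$ is invertible for every rational $k\times N$ matrix $Q$ of rank $k$. Hence $j\ge k$ would give $w'\equiv0$, and so $j<k$. Completing a basis of the vectors $q$ to such a matrix $Q$, we see that $j$ independent linear forms $qM$ are constant on the arc. So the field $\mathbb C(w)$ generated by the components of the arc has transcendence degree at most $k-j$. By (4), $k$ of the $N$ functions $\sigma(y_i)$ are affine functions of $w$ and the other $N-k$. Therefore $\mathbb F=\mathbb C(w,\sigma(y))$ has transcendence degree at most
$$(k-j)+(N-k)=N-j.$$

On the other hand, $\mathbb F$ contains $ay_i$ and $e^{ay_i}$ for all $i$, where $a=2$ for tanh and $a=1$ for the logistic function. Among the $y_i'$ there are $N-j\ge1$ that are linearly independent over $\mathbb Q$. By Ax's theorem the transcendence degree is at least $N-j+1$. This contradiction shows that the solutions of (4) are isolated.

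Now $m\le k$, because the given map $w$ is injective. Suppose that $\mathcal P$ contains $k-m+1$ independent rows. Complete them to a matrix $P$ of rank $k$ by a block $P_2$ of $m-1$ further rows. Each fiber of
$$s\mapsto P_2\,\sigma(Mw(s)+c)\in\mathbb R^{m-1}$$
is mapped injectively by $w$ onto a compact set of solutions of an equation (4). So all fibers are finite, contrary to Hurewicz's theorem. ∎

### 4.2 The states visited during a simulation

Write (3) as
$$Z'=SZ+E(G(Z)+u).$$
Here $S$ is the shift matrix of the $m$ chains of integrators, and the $i$th column of $E$ is the unit vector belonging to $z_i^{(n_i-1)}$. The rank of $SE$ is the number $m_2$ of indices with $n_i\ge2$, and $\nu=n+m-m_2$.

Assume that (1) or (2) weakly simulates (3). For $u\in I$ let $X_u$ be the vector field of the circuit with $v=K(x,u)$, and put
$$V_u(x,Z)=\big(X_u(x),\;SZ+E(G(Z)+u)\big).$$
After decreasing $\tau$, we may multiply $K$ and $G$ by smooth cutoff functions that equal 1 near $x^0$ and $Z^0$. Then all $V_u$ are globally Lipschitz, so their flow maps are bi-Lipschitz.

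Let $\Gamma\subset\mathbb R^N\times\mathbb R^n$ be the set of pairs $(x(t),Z(t))$ reached at times $t<\tau$ under piecewise constant inputs in $I$. Let $\pi_1,\pi_2$ be the projections to the two factors. Then
$$\pi_1\text{ is injective on }\Gamma. \tag{5}$$
Indeed, continue two runs that have reached the same $x$ with input $0$ for a short time. The circuit trajectories agree, hence so do the functions $z=h(x)$, and hence so do their derivatives.

We need a substitute for a tangent space of $\Gamma$. We obtain it by adapting Krener's maximal rank argument [14] to Lipschitz vector fields. Rademacher's theorem and the area formula [15, 3.1.6 and 3.2.3] are used throughout.

If $\psi$ is bi-Lipschitz and both $F$ and $\psi\circ F$ are differentiable at a point, then their derivatives there have the same kernel. In particular, let $\psi_s$ be the flow of a Lipschitz field $V$, and let $H(s,t)=\psi_s(F(t))$. If $F$ is differentiable at $t$ and $H$ is differentiable at $(s,t)$, then
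$$\operatorname{rank}DH(s,t)=\dim\big(\operatorname{Im}DF(t)+\mathbb R\,V(F(t))\big). \tag{6}$$
This is because $H$ is differentiable at $(0,t)$ with this rank, and $H(s+\cdot,\cdot)=\psi_s\circ H$.

**Lemma 4.2** *There are $d\ge1$, a closed ball $\Omega\subset\mathbb R^d$ centered at $0$, and a Lipschitz map $F:\Omega\to\Gamma$ with the following properties.*

*(i) For some linear map $\rho$ to $\mathbb R^d$, the map $g(t)=\rho(F(t)-F(0))$ satisfies $|g(t)-t|\le|t|/2$ on $\Omega$.*

*(ii) At almost every $t$ where $DF(t)$ has rank $d$, the space $T_t=\operatorname{Im}DF(t)$ satisfies $\pi_2T_t=\mathbb R^n$ and contains $V_u(F(t))$ for all $u\in I$.*

*(iii) $D(\pi_1F)$ has rank $d$ on a set of positive measure. In particular $d\le N$.*

*Proof.* For a sequence $\mathbf u=(u^1,\dots,u^j)$ in $I$, let $F_{\mathbf u}(t_1,\dots,t_j)\in\Gamma$ be the point reached by applying these inputs in turn for times $t_i>0$ with $\sum t_i<\tau$. This map is Lipschitz, and $\pi_2F_{\mathbf u}$ is smooth. Let $O_{\mathbf u}$ be the open set on which $\pi_2F_{\mathbf u}$ has rank $n$.

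The $j$-fold Lie bracket of the drift of (3) with the constant field $Ee_i$ equals $\pm S^jEe_i$ modulo $\operatorname{Im}(E,\dots,S^{j-1}E)$. So the vector fields of (3) generate a Lie algebra of full rank everywhere. Under this condition some composition of their flows, for arbitrarily small positive times, has full rank as a function of these times [14]. Thus some $O_{\mathbf u}$ is nonempty.

Let $d\ge n$ be the largest number such that some $DF_{\mathbf u}$ has rank $d$ on a subset of $O_{\mathbf u}$ of positive measure. Fix such a $\mathbf u$. For each $u\in I$, we have $V_u(F_{\mathbf u}(t))\in\operatorname{Im}DF_{\mathbf u}(t)$ at almost every point of rank $d$ in $O_{\mathbf u}$. To see this, note that $(t,s)\in O_{(\mathbf u,u)}$ for $t\in O_{\mathbf u}$ and small $s>0$. If the inclusion failed on a set of positive measure, then by (6) $F_{(\mathbf u,u)}$ would have rank $d+1$ on a subset of $O_{(\mathbf u,u)}$ of positive measure. By using a countable dense set of inputs and continuity in $u$, we can choose the exceptional null set independently of $u$.

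Some $d$ columns of $DF_{\mathbf u}$ are independent on a subset of $O_{\mathbf u}$ of positive measure. By Fubini's theorem we can fix the other variables so that the resulting slice has two properties. First, these columns are independent at some point of differentiability in it. Second, at almost all of its points in $O_{\mathbf u}$, the derivative $DF_{\mathbf u}$ exists, has rank at most $d$, and satisfies the inclusion above if its rank is $d$.

Let $F$ be the restriction of $F_{\mathbf u}$ to a small ball in the slice around that point, which we take as origin. Then (ii) holds. If $\rho$ is a left inverse of $DF(0)$ and the radius $a$ of the ball is small enough, (i) holds as well.

By (5), $\pi_1$ is a homeomorphism from the compact set $F(\Omega)$ onto its image. So $g$ is a continuous function of $\pi_1F$, and there is a polynomial map $\phi$ with $|\phi\circ\pi_1F-g|\le a/4$. Then $|\phi(\pi_1F(t))-t|\le3a/4$ on $\Omega$. By Brouwer's fixed point theorem the image of $\phi\circ\pi_1F$ contains the ball of radius $a/4$. By the area formula this Lipschitz map has rank $d$ on a set of positive measure, which gives (iii). ∎

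### 4.3 Proof of Theorem 2.1(b)

Choose $t$ at which (ii) and (iii) both apply, and write $F(t)=(x,Z)$ and $T=T_t$. Then $\pi_1$ is injective on $T$.

The map $w(u)=K(x,u)$ is injective on $I$. For if $w(u)=w(\tilde u)$, then $T$ contains $V_u(x,Z)-V_{\tilde u}(x,Z)=(0,E(u-\tilde u))$, and so $u=\tilde u$.

Consider the row vectors $(p,\ell)$ that annihilate $T$ and satisfy $\ell E=0$. They form a space of dimension at least $N+n-d-m\ge n-m$. The map $(p,\ell)\mapsto p$ is injective on this space, because $\pi_2T=\mathbb R^n$. Since $V_u(x,Z)\in T$, we have
$$p\,\sigma(Bw(u)+Ax+\theta)=p\Lambda x-\ell SZ\qquad\text{for all }u\in I.$$
Lemma 4.1 gives $n-m\le k-m+r$. ∎

### 4.4 Proof of Theorem 2.1(a)

For the circuit (1), the fields
$$W_i=(V_{\delta e_i}-V_0)/\delta=(B\beta_i(x),\,Ee_i),\qquad \beta_i(x)=\big(K(x,\delta e_i)-K(x,0)\big)/\delta,$$
are Lipschitz. Let $\psi^i$ be their flows, and put $\psi_s=\psi^m_{s_m}\circ\dots\circ\psi^1_{s_1}$ for $s\in\mathbb R^m$. These flows do not correspond to admissible inputs. Nevertheless they preserve a piece of $\Gamma$.

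**Lemma 4.3** *There are $s_0>0$ and a set $\Omega_*\subset\Omega$ of positive measure, on which $DF$ has rank $d$, such that for each $s\in[0,s_0]^m$ and almost every $t\in\Omega_*$*
$$\psi_s(F(t))\in F(\Omega)\qquad\text{and}\qquad V_0(\psi_s(F(t)))\in\operatorname{Im}D(\psi_s\circ F)(t). \tag{7}$$

For smooth $K$ this just says that a manifold is locally invariant under vector fields tangent to it. For Lipschitz $K$ we use integral currents (compare [16] for their use in Frobenius-type theorems). We need the following standard facts [15, §3.2 and §4.1].

* For a Lipschitz map $F$, the current $F_\#[\Omega]:\alpha\mapsto\int_\Omega F^*\alpha$ is rectifiable with integer multiplicity. Its *carrier*, the subset of $F(\Omega)$ where the multiplicity is nonzero, is determined locally by the current up to $\mathcal H^d$-null sets.
* Lipschitz push-forward commutes with the boundary operator. A bi-Lipschitz map sends the carrier of a current to the carrier of its push-forward.
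* Let $\Sigma$ be a $d$-rectifiable set and let $F_1$ be Lipschitz on $\Omega$. At almost every point $t\in F_1^{-1}(\Sigma)$ of rank $d$, the space $\operatorname{Im}DF_1(t)$ is the approximate tangent space of $\Sigma$ at $F_1(t)$. The points of rank $d$ that are mapped into a given $\mathcal H^d$-null set form a null set.

*Proof of Lemma 4.3.* Let $\mathcal C=F_\#[\Omega]$, with carrier $\Sigma$. By (i), $F(0)\notin F(\partial\Omega)$. Choose open balls $U_1\subsetneq U_2$ centered at $F(0)$ such that the closure of $U_2$ misses $F(\partial\Omega)$.

The current $\mathcal C$ does not vanish in $U_1$. Indeed, by (i) the map $g$ has degree one near $0$. So $\int_\Omega g^*\alpha=1$ for a smooth $d$-form $\alpha$ of integral one that is supported close to $0$. Since $|t|\le2|g(t)|$, only points with $F(t)$ close to $F(0)$ contribute to this integral. Hence $\mathcal H^d(\Sigma\cap U_1)>0$. By the area formula, the set $\Omega_*$ of points of rank $d$ in $F^{-1}(\Sigma\cap U_1)$ has positive measure.

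By (ii) and (6), the map $H_i(a,t)=\psi^i_a(F(t))$ has rank at most $d$ almost everywhere. So it pushes the $(d+1)$-dimensional current $[0,s_i]\times\Omega$ forward to zero. Taking boundaries, we find that $(\psi^i_{s_i})_\#\mathcal C-\mathcal C$ is supported in $H_i([0,s_i]\times\partial\Omega)$. Consequently
$$(\psi_s)_\#\mathcal C-\mathcal C=\sum_{i=1}^m(\psi^m_{s_m}\circ\dots\circ\psi^{i+1}_{s_{i+1}})_\#\big((\psi^i_{s_i})_\#\mathcal C-\mathcal C\big)$$
is supported within distance $O(|s|)$ of $F(\partial\Omega)$. For small $s_0$ this difference vanishes in $U_2$, and $\psi_s(U_1)\subset U_2$. Comparing carriers gives $\psi_s(\Sigma\cap U_1)\subset\Sigma$ up to an $\mathcal H^d$-null set.

By (ii) and the area formula, $V_0$ lies in the approximate tangent space of $\Sigma$ at $\mathcal H^d$-almost every point of $\Sigma$. The map $\psi_s\circ F$ has rank $d$ almost everywhere on $\Omega_*$, because $\psi_s$ is bi-Lipschitz. The third fact above, applied to $F_1=\psi_s\circ F$, now gives (7). ∎

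To prove the theorem, choose $t\in\Omega_*$ at which (ii) applies and (7) holds for all rational $s\in[0,s_0]^m$. Write $F(t)=(x,Z)$ and $T=T_t$. By the form of the $W_i$,
$$\psi_s(x,Z)=(x+Bw(s),\,Z+Es)$$
with a continuous function $w$. Since $F(\Omega)$ is closed, these points lie in $\Gamma$ for all $s\in[0,s_0]^m$. By (5), $w$ is injective.

Consider the row vectors $\xi=(p,\ell)$ that annihilate $T$ and satisfy $pB=0$ and $\ell SE=0$. They form a space of dimension at least
$$N+n-d-k-m_2\ \ge\ n-k-m_2 .$$
As before, $\xi\mapsto p$ is injective on this space.

From $W_i(x,Z)\in T$ and $pB=0$ we get $\ell E=0$. Hence $\xi W_i$ vanishes at every point of $\mathbb R^{N+n}$, so $\xi\circ\psi_s=\xi$. Differentiating $\xi\circ\psi_s\circ F=\xi\circ F$ at $t$, for rational $s$, gives $\xi\,D(\psi_s\circ F)(t)=0$. By (7), $\xi V_0(\psi_s(x,Z))=0$. By continuity this holds for all $s\in[0,s_0]^m$. Written out, it says
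$$p\,\sigma\big(ABw(s)+Ax+\theta\big)=p\Lambda\big(x+Bw(s)\big)-\ell SZ .$$
Lemma 4.1 with $M=AB$ gives $n-k-m_2\le k-m+r$, that is, $\nu\le2k+r$. ∎

### 4.5 Proof of Corollary 2.2

Otherwise there is a sequence of triples $(x^0,K,h)$ within the given bounds whose worst-case errors tend to zero. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a triple within the same bounds. By Gronwall's inequality, the circuit trajectories converge uniformly on $[0,\tau]$ for each input. The limit is therefore a weak simulation, contrary to Theorem 2.1. ∎

### 4.6 Proof of Theorem 3.1

For almost every $(A,B)$ both $B$ and $AB$ are nonresonant. So the negative statements follow from Theorem 2.1. For the positive ones we use the standard method of input–output linearization with stable zero dynamics [17]. Put $f(x)=-\Lambda x+\sigma(Ax+\theta)$. Let $q=2$ for the circuit (1) and $q=1$ for the circuit (2).

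**Step 1: a controllable equilibrium.** We claim that for almost every $A$ there is a zero $x^*$ of $f$ at which the Jacobian
$$J=-\Lambda+\Delta A,\qquad \Delta=\operatorname{diag}\sigma'(Ax^*+\theta),$$
has simple eigenvalues. If $\sigma(\theta)=0$, take $x^*=0$. The discriminant of the characteristic polynomial of $J$ is then a nonzero polynomial in $A$.

Otherwise $f$ has a zero by Brouwer's theorem, and all its zeros are different from $0$. They have the form $x^*=\Lambda^{-1}\sigma(y)$, where $(y,A)$ lies in the $N^2$-dimensional manifold
$$\mathcal E=\{(y,A):\ \sigma(y)\ne0,\ A\Lambda^{-1}\sigma(y)=y-\theta\}.$$
For fixed $y$, the matrix $J$ ranges over the affine space of all matrices with a prescribed value of $Jx^*$. This space contains a matrix with simple eigenvalues. In a suitable basis one can take a diagonal matrix if the prescribed value is a multiple of $x^*$, and a companion matrix otherwise. By Fubini's theorem the discriminant vanishes only on a null subset of $\mathcal E$. Its projection to the $N^2$-dimensional space of matrices $A$ is null, which proves the claim.

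Such a $J$ has a cyclic vector $b$. The conditions
$$(J,\hat B)\text{ is controllable},\qquad \operatorname{rank}(\hat B,J\hat B)=2k \tag{8}$$
hold for $\hat B=(b,J^2b,\dots,J^{2k-2}b)$, and hence for almost every $\hat B$. So for almost every $(A,B)$ there is an equilibrium at which they hold for both $\hat B=B$ and $\hat B=\Delta B$. These are the input matrices of the linearizations of (1) and (2). Fix such $(A,B)$, and translate $x^*$ to $0$.

**Step 2: the circuit contains $k$ integrators of order $q$.** By Brunovský's theorem [18], the linearization has linear coordinates $\chi_{j,a}$, with $1\le j\le k$ and $1\le a\le\kappa_j$, of the following kind. For $a<\kappa_j$ we have $\chi_{j,a}'=\chi_{j,a+1}$. The vector of the $\chi_{j,\kappa_j}'$ is a linear function of $x$ plus an invertible linear function of $v$. By (8) all $\kappa_j\ge2$. Define $y=Cx\in\mathbb R^k$ and $\eta\in\mathbb R^{N-qk}$ by
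$$y_j=\sum_{a=0}^{\kappa_j-q}\binom{\kappa_j-q}{a}\chi_{j,a+1},\qquad \eta=(\chi_{j,a})_{a\le\kappa_j-q}.$$
In the linearization, $y_j=(1+d/dt)^{\kappa_j-q}\chi_{j,1}$. So there $\eta'=J_0\eta+J_1y$, where all eigenvalues of $J_0$ equal $-1$.

We return to the nonlinear circuit. For (2), put $Y=Cx$. The derivative of $y'$ with respect to $v$ at the origin is the invertible matrix $C\Delta B$. For (1) we have $CB=0$, so $y'=Cf(x)$, and we put $Y=(Cx,Cf(x))$. Then $y''=CDf(x)(f(x)+Bv)$, and $CJB$ is invertible.

In both cases $(Y,\eta)$ are local coordinates at $0$, since their linear parts are triangular in the $\chi_{j,a}$. The implicit function theorem gives a smooth feedback $v=\hat K(x,\omega)$ with $\hat K(0,0)=0$ such that, near $(x,\omega)=(0,0)$,
$$y^{(q)}=\omega,\qquad \eta'=J_0\eta+O\big(|Y|+|\omega|+|\eta|^2\big). \tag{9}$$
We extend $\hat K$ smoothly to all arguments by a cutoff.

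Take a sufficiently small sublevel ellipsoid of a quadratic Lyapunov function for $J_0$. There is an $\varepsilon_0>0$ such that $\eta'$ points inward on its boundary whenever $|Y|,|\omega|\le\varepsilon_0$. Starting from $\eta=0$, the equation $y^{(q)}=\omega$ therefore holds exactly for as long as $|Y|,|\omega|\le\varepsilon_0$.

It follows that the circuit can follow any smooth system
$$\bar y^{(q)}=\Psi(\bar Y,u),\qquad \bar Y=(\bar y,\dots,\bar y^{(q-1)}),\quad \bar y\in\mathbb R^k, \tag{10}$$
for as long as $(\bar Y,u)$ remains in a prescribed bounded set. We start at $(Y,\eta)=(\varepsilon\bar Y(0),0)$ and use
$$K(x,u)=\hat K\big(x,\ \varepsilon\Psi(Y(x)/\varepsilon,u)\big).$$
If $\varepsilon$ is so small that $\varepsilon|\bar Y|$ and $\varepsilon|\Psi|$ are less than $\varepsilon_0$ on the prescribed set, uniqueness of solutions gives $Y(x(t))=\varepsilon\bar Y(t)$. Systems with fewer than $k$ components are padded with zeros.

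For $q=1$ and $n\le k$ we take $\bar y=Z$. This proves (b).

**Step 3: writing (3) as $\lceil\nu/2\rceil$ second-order equations.** We choose linear functions $\bar y$ of the state of (3), slightly enlarged, such that $(\bar y,\bar y')$ is an invertible linear function of that state.

* For a variable $z_i$ of even order $2a$, take $z_i,z_i'',\dots,z_i^{(2a-2)}$.
* Group the variables of odd order at least 3 into pairs, with at most one left over. For a pair $z_i,z_j$ of orders $2a+1$ and $2b+1$, take the $a+b+1$ functions
$$z_i,z_i'',\dots,z_i^{(2a-2)};\qquad z_j',z_j''',\dots,z_j^{(2b-1)};\qquad z_i^{(2a-1)}+z_j .$$
The first two groups and their derivatives give all state variables of the pair except $z_j$ and $z_i^{(2a)}$. The last function and its derivative supply these two.
* For each variable $z_i$ of order 1, and for the one left over, adjoin a variable $\zeta$ with $\zeta'=z_i-\zeta$ and $\zeta(0)=0$. Then $|\zeta|\le R$ for as long as $|z_i|\le R$. The vector $(\zeta,\dots,\zeta^{(n_i)})$ is an invertible linear function of $(\zeta,z_i,\dots,z_i^{(n_i-1)})$. Treat $\zeta$ as a variable of even order $n_i+1$.

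This gives $\lceil\nu/2\rceil$ functions in total. They satisfy a system (10) with $q=2$, the vector $\bar Y$ is bounded in terms of $R$, and $z$ is a linear function of $\bar Y$. If $\nu\le2k$, Step 2 applies and proves (a). ∎

## 5 Discussion

The universality theorem of [1] cannot be extended to generic tanh or logistic circuits with any fixed number of feedbacks. For exact simulation, each feedback is worth two state variables if it is additive, and one if it passes through the activation function. A circuit that does better must have weights that satisfy a rational relation among the minors of $AB$ or $B$.

The lower bound uses little of the particular model. It holds for $x'=-\Lambda x+W\sigma(x)+Bv$ with $W$ invertible and $B$ nonresonant, since one only has to apply Lemma 4.1 to the rows $pW$. It holds if $Bv$ in (1) is replaced by $B\sigma(v)$, since $\sigma\circ K$ is again locally Lipschitz. It also holds for the activation functions $y/(1+e^{-y})$ and $y/(1-e^{-y})$, for which $e^y$ is still a rational function of $y$ and $\sigma(y)$.

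Our results concern inputs that may switch at arbitrary times. They do not restrict the emulation of finite state machines in [1, Theorem 2.2], and they do not exclude approximate simulation with growing gain. Corollary 2.2 gives no rate for this growth. If both $A$ and $B$ are sparse, the number $r$ in Theorem 2.1 can be large, and the exact threshold for a prescribed connectivity graph remains open.
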